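\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,microtype,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtcolorbox{questionbox}{colback=blue!3!white,colframe=blue!35!black,
  boxrule=0.4pt,halign=flush center,fontupper=\itshape}
\newtcolorbox{rolebox}{colback=yellow!7!white,colframe=blue!35!black,boxrule=0.4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
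\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Trio}{\textnormal{\textsc{Trio}}}
\newcommand{\Duet}{\textnormal{\textsc{Duet}}}
\newcommand{\Climb}{\textnormal{\textsc{Climb}}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Three Worlds at the Risk of Ruin:\\
The Frontier of Realized Baseline Protection\\ in Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with small expected regret to a baseline can still fall far behind
it on the run that is actually played. We study its \emph{shortfall}: the
expected maximum, over time, of its realized loss minus that of the baseline's
own actions. For every finite action set and every baseline covering all arms,
we determine how shortfall trades off against the regret per round $r$ under
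oblivious losses and the baseline gap $g$ above which i.i.d.\ losses are
learned. To within the loss of one round, the least shortfall is an explicit
average of Aumann--Serrano riskiness. For actions of equal size and small
$r\le g$, it is asymptotic to $\frac\sigma4(\frac1r+\frac r{g^2})$, where
$\sigma$ measures how finely the baseline's actions can be modified. The lower
bound holds under full information. It is attained under semi-bandit feedback
by a horizon-free algorithm, \Trio{} (\textbf{T}hreshold-\textbf{R}andomized
\textbf{I}nsured \textbf{O}verrides), whose regret above the threshold is
$O(\log^2T)$ when the optimum is unique. For realized losses, the best
adversarial rate and the best stochastic threshold are therefore incompatible.
\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner repeatedly picks a feasible set of
arms, pays their total loss, and sees the loss of each arm it picked
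\citep{audibert2014}. One algorithm can have $O(\sqrt T)$ regret against an
adversary and $O(\log T)$ regret under i.i.d.\ losses \citep{zimmert2019}.
Often a deployed rule, the \emph{baseline}, is already making these decisions,
and the learner should not do much worse than it. \citet{hu2026} showed that
this third goal fits with the other two. If the baseline selects each arm with
positive probability, their algorithm \Duet{} has $O(\log T)$ expected regret
to it and loses only logarithmic factors in the two learning rates.

As they point out, this is not a pathwise guarantee. Runs on which the learner
is ahead cancel runs on which it is behind, whereas an operator sees only one
run. The deployed system proposes a route, the learner may override it, and the
operator needs a reserve large enough to absorb the accumulated cost of the
overrides. This leads to our question:
\begin{questionbox}
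How large a reserve does a learner need, on its realized losses, to reach a
given adversarial guarantee and a given stochastic guarantee together?
\end{questionbox}

We make the question precise with three choices. First, the learner sees the
baseline's proposed action and is compared with that same action, so following
the baseline is free. Against an independent draw, even a copy of a randomized
baseline would drift by order $\sqrt T$. Second, we measure the reserve by the
\emph{shortfall}, the expected largest deficit over all times. Third, a finite
shortfall turns out to force linear worst-case regret. We therefore measure
robustness by the regret per round $r$, and stochastic adaptivity by the
threshold $g$ such that regret is sublinear whenever the baseline is more than
$g$ from optimal.

\paragraph{Contributions and their relation to earlier work.}
We determine the attainable triples for every action set and covering baseline.

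\begin{informal}[informal version of Theorems~\ref{thm:lower}--\ref{thm:rho}]
Let $\rho(x)$ be the largest riskiness of the safest improving override, over
loss distributions under which the baseline is more than $x$ from optimal. Up
to the loss of one round, the least shortfall compatible with $(r,g)$ is
$\E\,\rho(\min\{g,r/U\})$, where $U$ is uniform on $(0,1)$. For actions of
equal size and $r\le g$, this equals
\[
 (1+o(1))\,\frac\sigma4\Bigl(\frac1r+\frac r{g^2}\Bigr)\qquad(r\to0),
\]
where $\sigma$ is the value of a linear program.
\end{informal}

The closest line of work obtains near-constant baseline regret together with
$\widetilde O(\sqrt T)$ regret to the best action. It begins with full
information \citep{evendar2008,kapralov2011,koolen2013,sani2014} and continues
with bandits \citep{muller2025} and semi-bandits \citep{hu2026}. These results
bound the loss of a mixture of actions, or its expectation. Our lower bounds
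show that they have no counterpart for the losses of sampled actions. For
example, with actions of equal size, \Duet{} falls $\Omega(\sqrt T/\log^3T)$
behind its baseline with probability above $1/4$ on some i.i.d.\ instance. So
does every learner with the same regret bound (Corollary~\ref{cor:finite}).

A second line concerns the cost of exploration. \citet{lattimore2015} proved
that regret $B$ to a designated arm forces regret of order $T/B$ to another,
and \citet[Appendix~C]{hu2026} use a related argument to show that coverage is
necessary. That obstacle is a lack of information, and coverage removes it.
Ours is gambler's ruin, which persists even when the loss distribution is
known. Finally, conservative bandits impose constraints along the run
\citep{wu2016,du2021}, but allow a deficit proportional to the baseline's
cumulative reward. Table~\ref{tab:compare} compares the additive guarantees.

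\begin{table}[t]
\centering\footnotesize
\caption{Additive baseline guarantees, with instance-dependent constants
suppressed in the $O(\cdot)$ terms. The last row is the point $r=g$ of the
frontier, for equal-size actions and large $B$.}\label{tab:compare}
\smallskip
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llllll@{}}
\toprule
 & Feedback & Protected quantity & Budget & Adversarial & Stochastic\\
\midrule
\citet{evendar2008} & full & mixture loss & $O(1)$ & $\widetilde O(\sqrt T)$ & \\
\citet{muller2025} & bandit & expected loss & $O(1)$ & $\widetilde O(\sqrt T)$ & \\
\citet{hu2026} & semi-bandit & expected loss & $O(\log T)$ & $\widetilde O(\sqrt T)$ & $O(\log^4T)$\\
\Trio{} & semi-bandit & realized loss & $B$ & $\approx\frac{\sigma}{2B}T$ &
 $O(\log^2T)$ above gap $\approx\frac\sigma{2B}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main ideas and techniques: a fee and a random threshold}

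An override is a bet with a minimum size. Making it rarer slows the random walk
of gains and losses but does not make its deepest deficit smaller. That depth
is governed by Lundberg's adjustment coefficient \citep{asmussen2010}, whose
reciprocal is the riskiness index of \citet{aumann2008}; see
\citet{meilijson2009} for the connection. A learner must pay about this much to
build a large lead, whatever strategy it follows. We prove this with a
potential in the style of \citet{azema1979}. An adversary then raises the
baseline's gap in long steps. At gap $x$, the regret constraint forces the
learner to hold a large lead with probability at least $1-r/x$. The costs
incurred at successive steps add up to the frontier.

The algorithm faces a different difficulty. Semi-bandit feedback hides the loss
of the overridden action, so the learner sees neither its deficit nor the risk
of an override. We use duality to bound that risk by a \emph{linear} function
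of the losses plus a fixed fee. Arm coverage suffices to estimate linear
functions. The learner then overrides in earnest only when its advantage
exceeds the fee. The fee is drawn from the equal-revenue distribution familiar
from robust pricing \citep{bergemann2008}.

The subroutines adapt known ideas: phased aggression \citep{evendar2008},
implicit exploration \citep{kocak2014,neu2015}, and the use of past gains to
pay for sparse checks \citep{bubeck2012,auer2016}.

\emph{Organization.} Section~\ref{sec:setting} fixes the model,
Section~\ref{sec:results} gives the algorithm and results, and
Section~\ref{sec:proof} proves the frontier. The appendices analyze the
subroutines and compute $\rho$.

\section{Setting and objectives}\label{sec:setting}

\paragraph{Actions and baseline.}
The action set $\cX\subseteq\{0,1\}^d$ has at least two elements, and
$m=\max_{X\in\cX}\|X\|_1$. The baseline is a known distribution $q^c$ on $\cX$
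with mean $x^c$.

\begin{assumption}[Arm coverage]\label{ass:cover}
$\delta:=\min_ix_i^c>0$.
\end{assumption}
Only the upper bounds use coverage.

\paragraph{Protocol.}
On round $t$, the adversary chooses $\ell_t\in[0,1]^d$ and the baseline
proposes a fresh $Y_t\sim q^c$. The learner sees $Y_t$, plays $X_t\in\cX$, and
observes $\ell_{t,i}$ for the arms in $X_t$. Let $\cF_t$ be the full history
after round $t$.

\begin{assumption}[Non-anticipating losses]\label{ass:fresh}
The proposal $Y_t$ and the learner's fresh randomness on round $t$ are
independent of $(\cF_{t-1},\ell_t)$.
\end{assumption}
Write $\E_t=\E[\,\cdot\mid\cF_{t-1},\ell_t]$ and $x_t=\E_tX_t$. The adversary
is \emph{oblivious} if its loss sequence, possibly random, is independent of
all the randomness of the learner and the baseline.

\paragraph{Regret and shortfall.}
Let $\cR_T(x)=\E\sum_{t\le T}\ip{X_t-x}{\ell_t}$ and
$\cR_T=\max_{X\in\cX}\cR_T(X)$. The realized deficit and the shortfall are
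\[
 Z_t=\sum_{s\le t}W_s,\quad W_s=\ip{X_s-Y_s}{\ell_s}\in[-m,m],\qquad
 \cS=\sup_{\text{adversaries}}\E\sup_{t\ge0}Z_t .
\]
The baseline regret bounded by \citet{hu2026} is $\cR_T(x^c)=\E Z_T$.

\paragraph{Stochastic regime.}
A law $P$ on $[0,1]^d$ with mean $\bar\ell$ has \emph{baseline gap}
$\Delta^c(P)=\max_X\ip{x^c-X}{\bar\ell}$. Let $X^\star$ be a maximizer. If it
is unique, put $\Delta=\min_{X\ne X^\star}\ip{X-X^\star}{\bar\ell}$. A learner
is \emph{$(r,g)$-efficient} if
\begin{enumerate}
\item $\limsup_T\cR_T/T\le r$ against every oblivious adversary; and
\item $\cR_T=o(T)$ under i.i.d.\ losses from every $P$ with $\Delta^c(P)>g$.
\end{enumerate}
The second requirement is empty when $g\ge m$.

\paragraph{Riskiness.}
A \emph{move} is a pair $z=(Y,X)$ of distinct actions with $q^c(Y)>0$. In
formulas it stands for the vector $X-Y$. For $\theta>0$, call $P$
\emph{$\theta$-risky} if
\[
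 \E_P\,e^{\theta\ip z\ell}\ge1\qquad\text{for every move }z .
\]
Mixtures of $\theta$-risky laws are $\theta$-risky. By Jensen's inequality, the
property persists when $\theta$ increases. With $\sup\emptyset=0$, define
\[
 \rho(P)=\sup\{1/\theta:P\text{ is $\theta$-risky}\},\qquad
 \rho(x)=\sup\{\rho(P):\Delta^c(P)>x\}\quad(x>0).
\]
Thus $\rho(P)$ is the least Aumann--Serrano index of a move with positive mean
gain. The function $\rho(x)$ is nonincreasing and right-continuous. It is at
most $m^2/(2x)$: some move has mean below $-x$, and Hoeffding's lemma makes its
exponential moment less than one for $\theta\le2x/m^2$. Finally, let
\begin{equation}\label{eq:Phi}
 \Phi(r,g)=\E\,\rho(\tau),\qquad \tau=\min\{g,r/U\},\quad U\sim\mathrm{Unif}(0,1).
\end{equation}
For $r\le x\le g$ we have $\Prb(\tau\ge x)=r/x$.

\section{Our results}\label{sec:results}

We describe \Trio{} first and then state the matching bounds. Its inputs are
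$0<r\le g\le m$ and an accuracy $\eps\in(0,1]$. Put $\omega=\eps r$. Unless
stated otherwise, $K$ denotes a constant that depends only on
$(\cX,q^c,r,g,\eps)$ and may change between occurrences.

\subsection{The \Trio{} scheme}

\Trio{} begins with a \emph{probation stage}, in which rare and carefully chosen
moves build a lead. Once the lead is large enough, it enters an \emph{open
stage}, in which it may replace whole actions.

\paragraph{Fees and the ledger.}
The options are the actions and a symbol $c$, meaning ``follow the baseline.''
For a fee $\phi$, set
\[
 L_t(X)=\ip X{\ell_t}+\phi,\qquad L_t(c)=\ip{x^c}{\ell_t},
\]
and extend $L_t$ linearly to distributions. On each round, a base learner
recommends a distribution $p_t$ on options, and \Trio{} follows it with a weight
$\alpha_t$. Define the recommendation's marginal, its advantage, and the
\emph{ledger} by
\[
 b_t=p_t(c)x^c+\sum_Xp_t(X)X,\qquad a_t=L_t(c)-L_t(p_t),\qquad
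 A_t=\sum_{s\le t}\alpha_sa_s .
\]
Let $\widehat a_t$ be $a_t$ with $\ell_t$ replaced by the unbiased estimate
$\widehat\ell_{t,i}=X_{t,i}\ell_{t,i}/x_{t,i}$.

\paragraph{Two base learners.}
The learner $\mathsf E(n,\beta)$ runs for at most $n$ rounds. It is exponential
weights on the options, from a uniform start and with rate
$\eta=\sqrt{\log(n/\beta)/n}$. Its loss $\widetilde L_t$ is $L_t$ evaluated at
$\widetilde\ell_{t,i}=X_{t,i}\ell_{t,i}/(x_{t,i}+\eta)$. Its error radius is
\[
 \Gamma=\Gamma(n,\beta)=K_0\sqrt{n\log(n/\beta)},
\]
with $K_0=K_0(\cX,q^c)$ from Lemma~\ref{lem:base}. The learner $\mathsf H$ is the
hybrid-FTRL algorithm of \citet{zimmert2019}, in the version for arbitrary
action sizes analyzed by \citet[Lemma~2, pure phases]{hu2026}. We use only the
following facts. Over $n$ rounds, its expected regret to any fixed action is
$O(\sqrt{mdn})$ against non-anticipating adversaries. Under i.i.d.\ losses with
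a unique optimum, it is $O(md\log(en)/\Delta)$.

\paragraph{The probation stage.}
Draw $\tau$ as in~\eqref{eq:Phi} and round it up to a multiple $\bar\tau$ of
$\omega$. Set
\[
 \phi_1=\bar\tau+\omega,\qquad \theta_1=\frac1{\rho(\bar\tau)+\eps},\qquad
 \theta_2=\frac\omega{m^2},
\]
and choose $V>0$ with $e^{-\theta_2V}/\theta_2\le\eps$. For each target
$X\in\cX$, Lemma~\ref{lem:dual} provides nonnegative weights $\lambda^X_z$ on
the moves such that
\begin{equation}\label{eq:dual}
 \sum_z\lambda^X_z\bigl(e^{\theta_1\ip z\ell}-1\bigr)
 \le\theta_1\bigl(\ip{X-x^c}\ell+\phi_1\bigr)\qquad\text{for all }\ell\in[0,1]^d .
\end{equation}
Choose $\kappa\ge1$ with $\sum_{X'}\lambda^X_{(Y,X')}\le\kappa q^c(Y)$ for all
$X,Y$ and all of the finitely many values of $\bar\tau$.

Probation uses the fee $\phi_1$ and runs in blocks $j=2,3,\dots$, with
\[
 n=j^5,\qquad \beta=\frac{\eps}{j^2(2mn+V)},\qquad
 \alpha=\min\Bigl\{\frac1{2\kappa},\frac\eps{j^2\Gamma}\Bigr\}.
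\]
Block $j$ lasts $n$ rounds and starts a fresh $\mathsf E(n,\beta)$. Given
$Y_t=Y$, play each $X'\ne Y$ with probability
$\alpha\sum_Xp_t(X)\lambda^X_{(Y,X')}/q^c(Y)$, and otherwise play $Y$. The
proposal is kept with probability at least $1/2$, so $x_t\ge x^c/2$. Probation
ends after the first block whose estimates satisfy
$\alpha(\sum_t\widehat a_t-\Gamma)\ge V$.

\paragraph{The open stage.}
The fee now drops to $\omega$, and sampling becomes \emph{plain mixing}. With
probability $\alpha_t$, play an option drawn from $p_t$, where $c$ means $Y_t$.
Otherwise play $Y_t$. Thus $x_t=\alpha_tb_t+(1-\alpha_t)x^c\ge\delta b_t$.

The subroutine $\Climb(n,\beta,\gamma,s)$ runs for at most $n$ rounds in up to
$J=\lceil\log_2(2\Gamma/s)\rceil$ phases, each with a fresh
$\mathsf E(n,\beta)$. Phase $k<J$ has weight $2^{k-J}$ and ends when its sum of
$\widehat a_t$ reaches $3\Gamma$. Phase $J$ has weight $1-\gamma$ and no exit
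test.

The open stage consists of epochs of length $n=2^j$ for $j=j_0,j_0+1,\dots$,
with
\[
 \beta=\frac\eps{mn^4},\qquad s=\frac\eps n,\qquad
 \gamma=\frac{K_1\log(n/\beta)}n .
\]
The constant $K_1$ is fixed in Appendix~\ref{app:open}, and $j_0\ge2$ is chosen
so that $\gamma\le1/2$ and $\omega n\ge32m$ in every epoch. An epoch
\emph{earns credit} if its sum of $\alpha_t\widehat a_t$ is at least
$3\omega n/4$. An epoch is \emph{trusted} if the preceding epoch earned credit;
the first is untrusted.
\begin{itemize}
\item \textbf{Untrusted epoch.} Run $\Climb(n,\beta,\gamma,s)$.
\item \textbf{Trusted epoch.} Follow a fresh $\mathsf H$ with weight $1-\gamma$,
updating it only on rounds where its draw is used. If the epoch's running sum
of $\alpha_t\widehat a_t$ falls below $-\omega n/8$, \emph{abort} and finish the
epoch with $\Climb(n,\beta,\gamma,s)$.
\end{itemize}

\subsection{Main guarantees}

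\begin{theorem}[Lower bound]\label{thm:lower}
For all $r,g>0$, every $(r,g)$-efficient learner has $\cS\ge\Phi(r,g)-m$. This
holds even if the learner observes all of $\ell_t$ after each round and $\cS$
is measured only against oblivious adversaries.
\end{theorem}

\begin{theorem}[Joint guarantees for \Trio]\label{thm:upper}
Under Assumptions~\ref{ass:cover} and~\ref{ass:fresh}, \Trio{} satisfies the
following for every $T\ge1$.
\begin{enumerate}
\item \textbf{Realized baseline protection.} $\cS\le\Phi(r,g)+5\eps$. Moreover,
for every adversary and $u\ge0$,
\[
 \Prb\bigl(\sup\nolimits_tZ_t\ge u+1\bigr)\le\E\,e^{-u/(\rho(\tau)+\eps)}+4\eps .
\]
\item \textbf{Adversarial learning.} Against oblivious adversaries,
$\cR_T\le(1+5\eps)rT+K$. Against all non-anticipating adversaries,
$\cR_T\le(1+\log(g/r)+5\eps)rT+K$.
\item \textbf{Stochastic adaptivity.} Under i.i.d.\ losses with
$\Delta^c\ge(1+4\eps)g$, we have $\cR_T\le K\sqrt T\log^{3/2}(eT)$. If the
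optimum is also unique, then $\cR_T\le K\log^2(eT)/\Delta$.
\end{enumerate}
\end{theorem}

Let $B^\star(r,g)$ be the limit, as $\eps\downarrow0$, of the infimum of $\cS$
over $(r+\eps,g+\eps)$-efficient learners. Since $\rho$ is right-continuous,
the two theorems give
\[
 \Phi(r,g)-m\ \le\ B^\star(r,g)\ \le\ \Phi(r,g).
\]

To evaluate $\Phi$, define the baseline's distance and \emph{exchange variance}:
\[
 D=\max_{X\in\cX}\ip X{\one-x^c},\qquad
 \sigma=\max_{X\in\cX}\ \min_{\substack{\lambda\ge0\\ \sum_z\lambda_zz=X-x^c}}\
 \max_{\ell\in\{0,1\}^d}\sum_z\lambda_z\ip z\ell^2 .
\]

\begin{theorem}[Riskiness of an action set]\label{thm:rho}
Suppose all actions have size $m$.
\begin{enumerate}
\item For $0<x<D$, we have $\rho(x)\ge1/\log\frac{D+x}{D-x}$. Equality holds if
$\cX$ is the set of bases of a matroid.
\item $\rho(x)=(1+o(1))\,\sigma/(2x)$ as $x\downarrow0$, and $D\le\sigma\le mD$.
\item For every $m$ divisible by four, some action set has two covering
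baselines with the same mean, one with $\sigma\le m/2$ and one with
$\sigma\ge m^2/8$.
\end{enumerate}
\end{theorem}

For $r\le g$, integration gives $\E[1/\tau]=\frac12(1/r+r/g^2)$. Part~(ii) and
the bound $\rho(x)\le m^2/(2x)$ then yield the formula in the introduction.
Budgets that grow with the horizon are covered by the next statement.

\begin{corollary}[Finite horizons]\label{cor:finite}
Suppose all actions have size $m$, and fix $T\ge2$ and $B\ge m$. There is an
i.i.d.\ law with a unique optimum under which every learner with
$\Prb(\max_{t\le T}Z_t>B)\le1/4$ satisfies
\[
 \cR_T\ge\frac{DT}{64(B+m)}-8(B+m)-m\sqrt T .
\]
Conversely, one semi-bandit learner has $\E\max_{t\le T}Z_t\le B+2$ and
$\cR_T\le m^2T/B+K\sqrt T\log^{3/2}T$ against every adversary, where $K$
depends only on $(\cX,q^c)$.
\end{corollary}

\begin{remark}[Interpreting the frontier]
Take actions of equal size and a large budget $B$.
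\begin{enumerate}
\item \textbf{The worlds conflict.} Separately, the best rate is
$r\sim\sigma/(4B)$ and the best threshold is $g\sim\sigma/(2B)$. Attaining that
threshold doubles the rate. Attaining that rate forces $gB\to\infty$.
\item \textbf{A logarithmic reserve is expensive.} It forces regret
$\Omega(T/\log T)$ for every baseline. For expected protection, this is the
lower bound that \citet{hu2026} obtain when coverage fails.
\item \textbf{The support matters.} Theorem~\ref{thm:rho}(iii) shows that arm
marginals do not determine the price. Matroids have the least possible value
$\sigma=D$, since they can be improved one swap at a time. For multi-armed
bandits, $\sigma=1-\delta$.
\end{enumerate}
\end{remark}

\section{Why the bounds meet}\label{sec:proof}

Sections~\ref{sec:lead} and~\ref{sec:rising} prove the lower bound.
Sections~\ref{sec:fee} and~\ref{sec:random} show that \Trio{} pays no more.

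\subsection{Learning needs a lead, and a lead costs shortfall}\label{sec:lead}

Let $M_t=\max_{s\le t}Z_s$, and call $w_t=M_t-Z_t$ the \emph{lead}. Note that
$w_t\ge\max\{0,-Z_t\}$. Put
\[
 f_\theta(w)=\int_0^we^{-\theta(u+m)}\,du=\frac{e^{-\theta m}}\theta\bigl(1-e^{-\theta w}\bigr).
\]

\begin{lemma}[The cost of a lead]\label{lem:lead}
If $\ell_t$ is drawn from a $\theta$-risky law independently of the past, then
\[
 \E M_t-\E M_{t-1}\ge\E f_\theta(w_t)-\E f_\theta(w_{t-1}).
\]
\end{lemma}

\begin{proof}
Let $y=w_{t-1}-W_t\ge-m$. Then $w_t=[y]_+$ and $M_t-M_{t-1}=[-y]_+$. Since
$f_\theta(y)\ge y$ on $[-m,0]$, we have
$M_t-M_{t-1}\ge f_\theta(w_t)-f_\theta(y)$. The vector $X_t-Y_t$ is zero or a
move, and it is chosen independently of $\ell_t$. Hence
$\E[e^{\theta W_t}\mid\cF_{t-1}]\ge1$, which gives
$\E f_\theta(y)\le\E f_\theta(w_{t-1})$.
\end{proof}

\begin{lemma}[The regret without a lead]\label{lem:nolead}
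Suppose that after round $t_0$ the losses are drawn independently of the past
from a law with baseline gap $\Delta^c$. For $u\ge0$ and $T\ge t_0$,
\[
 \cR_T(X^\star)\ge\Delta^cT\,\Prb(-Z_T<u)-u-m\sqrt T-3mt_0 .
\]
\end{lemma}

\begin{proof}
For $t>t_0$ we have $\E[-W_t\mid\cF_{t-1}]\le\Delta^c$. Thus
$-Z_T\le mt_0+\Delta^cT+Q_T$ for a martingale $Q$ with $\E|Q_T|\le m\sqrt T$.
Use this bound on $\{-Z_T\ge u\}$ to get
\[
 \E[-Z_T]\le u+\Delta^cT\,\Prb(-Z_T\ge u)+m\sqrt T+mt_0 .
\]
Combine it with $\cR_T(X^\star)\ge\E Z_T+\Delta^cT-2mt_0$.
\end{proof}

\subsection{Rising gaps make the costs add}\label{sec:rising}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $r<g$, take a grid $r<u_1<\dots<u_k=g$. Otherwise take $k=1$ and $u_1=g$.
Set $\pi_0=0$, $\pi_i=1-r/u_i$ for $1\le i<k$, and $\pi_k=1$. Fix
$\zeta\in(0,1)$ and put $\rho_i=(1-\zeta)\rho(u_i)$. These numbers are
nonincreasing. Let $k'$ be the number of them that are positive.

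For $i\le k'$, let $\theta_i=1/\rho_i$ and choose a $\theta_i$-risky law $P_i$
with $\Delta^c(P_i)>u_i$. If $k'=k$, mix into $P_k$ a small positive amount of
each earlier law. It remains $\theta_k$-risky, its gap remains above $g$, and
every $P_i$ now has a bounded density with respect to it.

Put $f_i=f_{\theta_i}$ for $i\le k'$ and $f_i=0$ for $i>k'$. On $[0,\infty)$,
each difference $f_i-f_{i+1}$ is nonnegative and nondecreasing. Its limit is
$h_i-h_{i+1}$, where $h_i=f_i(\infty)\ge\rho_i-m$.

We choose times $0=T_0<T_1<\dots<T_{k'}$ inductively. The adversary draws
independent losses from $P_i$ on $(T_{i-1},T_i]$. Given $T_{i-1}$, consider the
oblivious adversary that continues with $P_i$ forever. We claim that, for every
fixed $u$,
\begin{equation}\label{eq:escape}
 \liminf_{T\to\infty}\Prb(w_T\ge u)\ge\pi_i .
\end{equation}
For $i<k$, this follows from Lemma~\ref{lem:nolead} and
$\limsup_T\cR_T/T\le r$. For $i=k$, let $\bar\ell$ and $X^\star$ refer to $P_k$.
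The law of the interaction has a bounded density with respect to its law under
i.i.d.\ $P_k$, because only finitely many rounds differ. The nonnegative sum
$\sum_{t\le T}\ip{X_t-X^\star}{\bar\ell}$ has expectation $o(T)$ under i.i.d.\
$P_k$, and hence also under this adversary. Therefore $\cR_T(X^\star)=o(T)$,
and Lemma~\ref{lem:nolead} again gives~\eqref{eq:escape}.

By~\eqref{eq:escape}, we can choose $T_i$ so that
\[
 \E\bigl[(f_i-f_{i+1})(w_{T_i})\bigr]\ge\pi_i(h_i-h_{i+1})-\zeta/k .
\]
Later choices do not affect this expectation. Sum Lemma~\ref{lem:lead} over
all rounds up to $T_{k'}$, using $w_0=0$, and then sum by parts:
\[
 \cS\ge\sum_{i\le k'}\E\bigl[(f_i-f_{i+1})(w_{T_i})\bigr]
 \ge\sum_{i\le k}(\pi_i-\pi_{i-1})h_i-\zeta
 \ge(1-\zeta)\,\E\rho(\tau^+)-m-\zeta .
\]
Here $\tau^+$ is $\tau$ rounded up to the grid. Let the mesh and $\zeta$ tend to
zero. Right-continuity and bounded convergence give
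$\E\rho(\tau^+)\to\Phi(r,g)$.
\end{proof}

\subsection{A fee insures against an unobserved deficit}\label{sec:fee}

The lower bound uses laws with a large gap under which every move is risky.
When no such law exists, separation produces a safe combination of moves.

\begin{lemma}[Insured moves]\label{lem:dual}
For every $X\in\cX$, there are weights $\lambda^X\ge0$
satisfying~\eqref{eq:dual}.
\end{lemma}

\begin{proof}
As $P$ ranges over all laws on $[0,1]^d$, the vectors
\[
 \Bigl(\E_P\ip{x^c-X}\ell-\phi_1,\ \bigl(\E_Pe^{\theta_1\ip z\ell}-1\bigr)_z\Bigr)
\]
form a compact convex set. If the first coordinate is nonnegative, then
$\Delta^c(P)>\bar\tau$. In that case $\rho(P)<1/\theta_1$, so another coordinate
is negative. The set therefore misses the nonnegative orthant. Strict
separation gives $\mu_0,\mu_z\ge0$ with
\[
 \mu_0\bigl(\ip{x^c-X}\ell-\phi_1\bigr)
 +\sum_z\mu_z\bigl(e^{\theta_1\ip z\ell}-1\bigr)<0\qquad\text{for all }\ell .
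\]
Taking $\ell=0$ shows that $\mu_0>0$. Set $\lambda^X_z=\theta_1\mu_z/\mu_0$.
\end{proof}

During probation, move $z$ is made with probability
$\alpha_t\sum_Xp_t(X)\lambda^X_z$. Hence~\eqref{eq:dual} gives, for
$\theta=\theta_1$,
\begin{equation}\label{eq:mgf}
 \E_te^{\theta W_t}\le1-\theta\alpha_ta_t\le e^{-\theta\alpha_ta_t}.
\end{equation}
Plain mixing with a fee $\phi\le m$ also satisfies~\eqref{eq:mgf}, now with
$\theta=\phi/m^2$. Indeed, $e^v\le1+v+v^2$ for $|v|\le1$ gives
\[
 \E_te^{\theta W_t}\le1+\theta\alpha_t\sum_Xp_t(X)\bigl(\ip{X-x^c}{\ell_t}+\theta m^2\bigr).
\]
Within either stage, $\exp\{\theta(Z_t+A_t)\}$ is thus a supermartingale.
To control the realized deficit, it now suffices to keep the ledger from
becoming very negative. The next two statements do this, and are proved in
Appendices~\ref{app:base} and~\ref{app:open}. Both hold conditionally on the
history at the time the routine starts.

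\begin{lemma}[The base learner]\label{lem:base}
There is $K_0=K_0(\cX,q^c)\ge5m/\delta$ with the following property. Let
$n\ge2$, $\beta\in(0,1)$ and $0\le\phi\le3m$, and run $\mathsf E(n,\beta)$ with
played marginals $x_t\ge\delta b_t/2$. With probability at least $1-\beta$,
every prefix of the run satisfies
\begin{equation}\label{eq:base}
 \sum_t\bigl(L_t(p_t)-L_t(o)\bigr)\le\Gamma\qquad\text{for every option }o .
\end{equation}
If $x_t\ge x^c/2$ throughout, every prefix also satisfies
$|\sum_t(\widehat a_t-a_t)|\le\Gamma$ on this event.
\end{lemma}

\begin{proposition}[The open stage]\label{prop:open}
Count rounds and the ledger from the start of the open stage.
\begin{enumerate}
\item Against every adversary, $\E\sup_t(-A_t)\le\eps$.
\item Against every adversary, $\cR_T\le\omega T+K\sqrt T\log^{3/2}(eT)$.
\item Under i.i.d.\ losses with $\Delta^c\ge2\omega$, we have
$\cR_T\le K\sqrt T\log^{3/2}(eT)$. If the optimum is also unique, then
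$\cR_T\le K\log^2(eT)/\Delta$.
\end{enumerate}
\end{proposition}

\subsection{A random threshold yields the three guarantees}\label{sec:random}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a probation block \emph{bad} if it is played and the event of
Lemma~\ref{lem:base} fails. Call the other played blocks \emph{good}.

\paragraph{Protection.}
In a good block $j$, inequality~\eqref{eq:base} with $o=c$ shows that the ledger
stays within $\alpha\Gamma\le\eps/j^2$ of its starting value from below. If that
block ends probation, it adds at least $V$ to the ledger. A bad block lowers
the ledger by at most $2mn$, since $\alpha\le1/2$ and $\phi_1\le3m$. Put
\[
 \Xi_1=\sum_{j\ge2}\Bigl(\frac\eps{j^2}+(2mj^5+V)\one\{j\text{ is bad}\}\Bigr),
 \qquad\text{so that }\E\Xi_1\le2\eps .
\]
Then $A_t\ge-\Xi_1$ throughout probation, and $A_t\ge V-\Xi_1$ when it ends.

Let $H_1$ and $H_2$ be the suprema of the change in $Z+A$ since the start of
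probation and of the open stage, each taken within its stage. Let $\Xi_2$ be
the supremum in Proposition~\ref{prop:open}(i). Set $H_2=\Xi_2=0$ if probation
never ends. Then
\[
 \sup_tZ_t\le H_1+\Xi_1+[H_2-V]_++\Xi_2 .
\]
By~\eqref{eq:mgf} and Ville's inequality,
$\Prb(H_i\ge u\mid\tau)\le e^{-\theta_iu}$. Hence
$\E[H_1\mid\tau]\le1/\theta_1\le\rho(\tau)+\eps$ and $\E[H_2-V]_+\le\eps$. The
last three terms have total mean at most $4\eps$. Taking expectations proves the
bound on $\cS$, and Markov's inequality proves the tail bound.

\paragraph{Adversarial learning.}
Fix $X\in\cX$. By~\eqref{eq:mgf} and Jensen's inequality,
$\E_tW_t\le-\alpha_ta_t$. The expected regret to the baseline during probation
is therefore at most $\E\Xi_1$. It remains to bound the baseline's regret to
$X$ on the same rounds. Let $y_j=\sum_t\ip{x^c-X}{\ell_t}$, summed over
block $j$. If this block is good and does not end probation, then
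\[
 y_j\le\phi_1n+\Gamma+\sum_ta_t\le\phi_1n+3\Gamma+V/\alpha .
\]
Here $3\Gamma+V/\alpha=O(j^{9/2}\sqrt{\log j})=o(n)$ and
$\phi_1\le\tau+2\omega$. So there is a constant $j_1$ such that every such block
with $j\ge j_1$ satisfies
\begin{equation}\label{eq:block}
 y_j\le(\tau+3\omega)n .
\end{equation}

For an oblivious adversary, condition on the loss sequence. Then $v=y_j/n$ is a
number independent of $\tau$. The expected contribution of block $j$, on the
event that it is good and does not end probation, is at most
\[
 n[v]_+\Prb(\tau\ge v-3\omega)\le(r+3\omega)n .
\]
This is immediate if $v\le r+3\omega$. Otherwise it follows from
$\Prb(\tau\ge v-3\omega)\le r/(v-3\omega)$. For an adaptive adversary,
\eqref{eq:block} bounds the contribution by $(\E\tau+3\omega)n$, and
$\E\tau=r(1+\log(g/r))$.

Bad blocks and blocks before $j_1$ contribute at most $K$ in expectation. The
one block that ends probation or is cut by the horizon contributes at most
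$KT^{5/6}$. Add Proposition~\ref{prop:open}(ii), and bound all sublinear terms
together by $\omega T+K$. This proves~(ii).

\paragraph{Stochastic adaptivity.}
Now $\Delta^c\ge g+4\omega$. Take $X=X^\star$. By~\eqref{eq:block} and
Hoeffding's inequality, a block $j\ge j_1$ fails to end probation with
conditional probability at most $\beta+e^{-\omega^2n/(2m^2)}$. This is below
$1/2$ for all $j$ beyond a constant, so probation has expected length at most
$K$. Proposition~\ref{prop:open}(iii) bounds the remaining regret.
\end{proof}

\section{Discussion}

Expected baseline protection relies on shrinking the size of a bet by mixing.
A learner that must play one action can only make the bet less frequent. The
resulting cost is set by the safest available move, and it can be determined to
within one round's loss. Once the arms are covered, full information does not
improve this frontier by more than that amount.

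The result has three limits. The frontier measures the regret rate against
oblivious adversaries, although the protection holds against adaptive ones. For
adaptive regret our bounds match at $r=g$; elsewhere, for equal-size actions and
small $r$, they differ by a factor of at most $2+o(1)$. Next, the constants $K$
are not optimized and can be large. Finally, \Trio{} enumerates actions and
moves, and we claim no efficient implementation.

\paragraph{Future work.}
The exact frontier against adaptive adversaries remains open. Such an adversary
can learn the random threshold from the overrides it sees, so the answer may
depend on how much of its own deficit the learner observes. It would also be
useful to reach the threshold $\rho(P)$ of each individual law, in place of the
worst case over laws with a given gap.

\appendix

\section{The base learner and \Climb}\label{app:base}

In this appendix, $K$ depends only on $(\cX,q^c)$.

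\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $\Lambda=\log(n/\beta)$. All summands in the statement are bounded by $K$,
so we may assume $\Lambda\le n$. Write $v_X=X$ and $v_c=x^c$. Then
\begin{equation}\label{eq:split}
 L_t(p_t)-L_t(o)=\bigl[\widetilde L_t(p_t)-\widetilde L_t(o)\bigr]
 +\ip{b_t}{\ell_t-\widetilde\ell_t}+\ip{v_o}{\widetilde\ell_t-\ell_t}.
\end{equation}
The inequality $u/(1+u)\le\log(1+u)$ gives
$\eta\widetilde\ell_{t,i}\le\log(1+\eta\widehat\ell_{t,i})$. Hence
$\E_te^{\eta(\widetilde\ell_{t,i}-\ell_{t,i})}\le1$. By Ville's inequality, with
probability at least $1-\beta/3$, every prefix and arm satisfy
\begin{equation}\label{eq:ix}
 \sum_t(\widetilde\ell_{t,i}-\ell_{t,i})\le\frac{\log(3d/\beta)}\eta\le K\sqrt{n\Lambda}.
\end{equation}
This bounds the sum of the last term in~\eqref{eq:split}. It also gives
$\sum_t\widetilde\ell_{t,i}\le Kn$.

For nonnegative losses, the standard exponential-weights inequality bounds the
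sum of the first term by
\[
 \frac{\log(|\cX|+1)}\eta+\frac\eta2\sum_t\sum_op_t(o)\widetilde L_t(o)^2 .
\]
Cauchy--Schwarz and $b_{t,i}\widetilde\ell_{t,i}\le2X_{t,i}/\delta$ give
\[
 \sum_op_t(o)\widetilde L_t(o)^2\le2m\sum_ib_{t,i}\widetilde\ell_{t,i}^{\,2}+2\phi^2
 \le\frac{4m}\delta\sum_i\widetilde\ell_{t,i}+18m^2 .
\]
On~\eqref{eq:ix}, the first term therefore sums to at most $K\sqrt{n\Lambda}$.

The middle term is at most $2m/\delta$ in absolute value, and its conditional
mean is at most $2d\eta/\delta$. By the maximal Azuma--Hoeffding inequality, its
prefix sums are at most $K\sqrt{n\Lambda}$ with probability at least
$1-\beta/3$. Finally, if $x_t\ge x^c/2$, then
$\widehat a_t-a_t=\ip{x^c-b_t}{\widehat\ell_t-\ell_t}$ is a martingale
difference bounded by $K$. The same inequality controls it with the remaining
probability $\beta/3$.
\end{proof}

Under plain mixing, let $\nu_t=1-\alpha_t(1-p_t(c))$ be the probability of
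deferring to the baseline.

\begin{lemma}[Guarantees for \Climb]\label{lem:climb}
Let $\gamma\in[0,1/2]$, $s\in(0,1]$ and $\phi\in[0,m]$. With probability at
least $1-n\beta$, every prefix of $\Climb(n,\beta,\gamma,s)$ satisfies, for all
$X\in\cX$,
\[
 \sum_t\alpha_ta_t\ge-s,\qquad
 \sum_t\bigl(\ip{x_t-X}{\ell_t}-\phi\nu_t\bigr)\le6J\Gamma+m\gamma n .
\]
\end{lemma}

\begin{rolebox}
\textbf{Role.} \Climb{} supplies learning when no credit is available.
\textbf{Proof idea.} As in \citet{evendar2008}, each completed phase earns the
most that the next phase can lose.
\end{rolebox}

\begin{proof}
At most $n$ phases are played, so Lemma~\ref{lem:base} holds in all of them with
the stated probability. Write $\alpha^{(k)}$ for the weight in phase $k$.
By~\eqref{eq:base} with $o=c$, a prefix of that phase lowers the ledger by at
most $\alpha^{(k)}\Gamma$. A completed phase has $\sum_ta_t\ge2\Gamma$, so it
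adds at least $2\alpha^{(k)}\Gamma\ge\alpha^{(k+1)}\Gamma$. The first claim
follows from $\alpha^{(1)}\Gamma\le s$.

The summand in the second claim equals $L_t(p_t)-L_t(X)+(1-\alpha_t)a_t$. In a
phase $k<J$ we have $|\widehat a_t|\le\Gamma$. Its prefix sums of
$\widehat a_t$ are thus at most $4\Gamma$, and those of $a_t$ are at most
$5\Gamma$. Such a phase contributes at most $6\Gamma$. Since $a_t\le m$, phase
$J$ contributes at most $\Gamma+m\gamma n$.
\end{proof}

\section{The open stage}\label{app:open}

\begin{rolebox}
\textbf{Role.} Proposition~\ref{prop:open} preserves the lead and supplies the
fast stochastic rate. \textbf{Proof idea.} A trusted epoch risks only what the
preceding epoch earned. Logarithmically many baseline rounds suffice to notice
when that amount is being lost.
\end{rolebox}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
Throughout an epoch, $x_{t,i}\ge\gamma\delta$ and
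\[
 \alpha_t\widehat a_t=\ip{x^c-x_t}{\widehat\ell_t}-\omega(1-\nu_t).
\]
Its absolute value and its conditional second moment are at most $K/\gamma$,
where this $K$ does not depend on $K_1$. Center it under $\E_t$, or under
$\E[\,\cdot\mid\cF_{t-1}]$. In either case, Freedman's inequality
\citep{freedman1975} shows that some prefix sum exceeds $\omega n/16$ in
absolute value with probability at most $2e^{-\gamma n/K}$. Fix $K_1$ so that
this is at most $\beta$.

\paragraph{Step 1: the ledger.}
Call an epoch good if all its prefix sums of $\alpha_t(\widehat a_t-a_t)$ are at
most $\omega n/16$ in absolute value, and Lemma~\ref{lem:climb} holds for its
call to \Climb{}, if there is one. An epoch is bad with probability at most
$2n\beta$. Let $F_j$ be the ledger at the start of epoch $j$, less $\omega n/4$
if the epoch is trusted. Thus $F_{j_0}=0$.

Consider a good epoch. While $\mathsf H$ runs, including the aborting round, the
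ledger is at most $\omega n/8+\omega n/16+2m\le\omega n/4$ below its starting
value. \Climb{} costs at most $\eps/n$ more. Hence $A_t\ge F_j-\eps/n$ throughout
the epoch. If the epoch earns credit, its ledger gain is at least
$\omega n/2$, which is the amount deducted in $F_{j+1}$. In all cases,
$F_{j+1}\ge F_j-\eps/n$.

In a bad epoch, both inequalities hold with $3mn$ in place of $\eps/n$, because
$\alpha_ta_t\ge-2m$. Therefore
\[
 \E\sup_t(-A_t)\le\sum_{j\ge2}\bigl(\eps2^{-j}+6\eps4^{-j}\bigr)=\eps .
\]

\paragraph{Step 2: adversarial regret.}
The rounds given to one copy of $\mathsf H$ form a non-anticipating sequence.
Pad it with zero losses to length $n$ once that copy stops or the horizon is
reached. Its expected regret is then at most $K\sqrt n$. The baseline rounds
interleaved with it cost at most $m\gamma n\le K\log n$ in expectation. By
Lemma~\ref{lem:climb}, the expected regret of a call to \Climb{} is at most
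\begin{equation}\label{eq:climbreg}
 \omega\,\E\sum_t\nu_t+K\sqrt n\log^{3/2}n .
\end{equation}
Summing over the epochs that start by time $T$ proves~(ii).

\paragraph{Step 3: stochastic regret.}
Let $\chi_t=\ip{x_t-X^\star}{\bar\ell}$. Then
$\chi_t\ge\Delta^c\nu_t\ge2\omega\nu_t$, so the first term
of~\eqref{eq:climbreg} is at most half the regret. Conditionally on its start,
each call to \Climb{} thus has expected regret at most $K\sqrt n\log^{3/2}n$.
This proves the first bound in~(iii).

Suppose now that the optimum is unique. We have
$\E[\alpha_t\widehat a_t\mid\cF_{t-1}]\ge\Delta^c-\chi_t-\omega\ge\omega-\chi_t$.
With conditional probability at least $1-\beta$, every prefix of the epoch, of
length $u$, therefore satisfies
\[
 \sum_t\alpha_t\widehat a_t\ge\omega u-\sum_t\chi_t-\frac{\omega n}{16}.
\]
On this event, an abort or a failure to earn credit requires
$\sum_t\chi_t>\omega n/16$ by the time it occurs.

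Apply Markov's inequality to this sum. For all $j$ beyond a constant, an
untrusted epoch fails to earn credit with probability at most $1/4$. In a
trusted epoch, the sum up to the abort, or to the end if there is none, has
expectation at most $Kj/\Delta$. That epoch aborts or fails to earn credit with
probability at most $Kj2^{-j}/\Delta$. The probability $\psi_j$ that epoch $j$
is untrusted thus satisfies, for large $j$,
\[
 \psi_{j+1}\le\psi_j/4+Kj2^{-j}/\Delta .
\]
Since $\Delta\le m$, induction gives $\psi_j\le Kj2^{-j}/\Delta$. So epoch $j$
calls \Climb{} with probability at most $Kj2^{-j}/\Delta$, and all these calls
together cost at most $K/\Delta$. The other rounds cost at most $Kj/\Delta$ in
epoch $j$. Summing over $j$ finishes the proof.
\end{proof}

\section{Riskiness of combinatorial action sets}\label{app:rho}

\begin{rolebox}
\textbf{Role.} Theorem~\ref{thm:rho} makes the frontier explicit.
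\textbf{Proof idea.} For small gaps, riskiness is variance divided by twice the
mean gain. Duality turns the worst case of this ratio into the problem of
decomposing $X-x^c$ into moves of small variance.
\end{rolebox}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
Equal sizes give $\ip z\one=0$ for every move.

(i) Let $X$ attain $D$. For $y\in(0,1)$, let $P^y$ choose $\ell=\one-X$ with
probability $(1+y)/2$ and $\ell=X$ otherwise. Then $X$ is the unique optimum
and $\Delta^c(P^y)=yD$. For a move with $\ip zX=k\in\mathbb Z$,
\[
 \E\,e^{\theta\ip z\ell}=\cosh(k\theta)-y\sinh(k\theta).
\]
This is at least one if $k\le0$ or $\tanh(k\theta/2)\ge y$. So $P^y$ is
$\theta$-risky for $\theta=\log\frac{1+y}{1-y}$. Letting $y\downarrow x/D$ proves
the lower bound.

For bases $X,Y$ of a matroid, there is a bijection from $Y\setminus X$ to
$X\setminus Y$ such that exchanging any one matched pair in $Y$ gives a basis
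\citep{brualdi1969}. Averaging over $Y\sim q^c$ writes $X-x^c$ as a nonnegative
combination of single swaps with total weight at most $D$. If
$\Delta^c(P)>x$, some swap therefore has $\E\ip z\ell<-x/D$. Since
$\ip z\ell\in[-1,1]$, convexity gives
$\E e^{\theta\ip z\ell}<\cosh\theta-(x/D)\sinh\theta$. The right side is at most
one whenever $\tanh(\theta/2)\le x/D$. This proves equality.

(ii) Suppose $\Delta^c(P)>x$, and take a minimizing $\lambda$ for $X^\star$ in
the definition of $\sigma$. By convexity,
$\sum_z\lambda_z\ip z\ell^2\le\sigma$ on all of $[0,1]^d$. Taylor's theorem
gives
\[
 \sum_z\lambda_z\bigl(\E e^{\theta\ip z\ell}-1\bigr)
 <-\theta x+\tfrac12\theta^2e^{\theta m}\sigma .
\]
Thus $P$ is not $\theta$-risky when $\theta e^{\theta m}\le2x/\sigma$, and
$\rho(x)\le(1+o(1))\sigma/(2x)$.

Conversely, let $X$ attain $\sigma$. The minimax theorem gives a law $P_0$ on
$\{0,1\}^d$ with $\min_\lambda\sum_z\lambda_zv_z=\sigma$, where
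$v_z=\E_{P_0}\ip z\ell^2$. Linear programming duality then gives
$\mu\in\mathbb R^d$ with
\[
 \ip z\mu\le v_z\ \text{ for all moves }z,\qquad \ip{X-x^c}\mu=\sigma .
\]
Symmetrize $P_0$ under $\ell\mapsto\one-\ell$, which leaves each $v_z$ unchanged.
For $\zeta\in(0,1)$, mix in the uniform law with weight $\zeta$, update $v_z$,
and multiply $\mu$ by $1-\zeta$. The inequalities persist, $P_0$ has full
support, and $\ip{X-x^c}\mu=(1-\zeta)\sigma$. For small $h>0$, define the law
\[
 P_h(\ell)=P_0(\ell)-2^{2-d}h\,\ip\mu{\ell-\one/2}.
\]
Its mean is $\one/2-h\mu$, so $\Delta^c(P_h)\ge h(1-\zeta)\sigma$. The
perturbation is odd under the symmetry, so $\E_{P_h}\ip z\ell^2=v_z$. Hence
\[
 \E_{P_h}e^{\theta\ip z\ell}\ge1-\theta hv_z+\tfrac12\theta^2e^{-\theta m}v_z ,
\]
and $P_h$ is $\the$-risky once $\theta e^{-\theta m}\ge2h$. Let $h\downarrow0$
and then $\zeta\downarrow0$ to get $\rho(x)\ge(1-o(1))\sigma/(2x)$.

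Part~(i) now gives $\sigma\ge D$. The choice $\lambda_{(Y,X)}=q^c(Y)$ gives
$\sigma\le\max_X\E_{Y\sim q^c}|X\setminus Y|^2\le mD$.

(iii) Let $d=2m$ and fix a set $G$ of $m$ arms. Let $\cX$ consist of the
$m$-sets $X$ with $|X\cap G|\in\{0,m\}\cup[m/4,3m/4]$. Both baselines below
have mean $\one/2$. If the baseline is uniform on the sets with
$|X\cap G|=m/2$, every swap of one arm for another is available as a move. Each
$X-x^c$ is half a sum of $m$ swaps, so $\sigma\le m/2$. If the baseline is
uniform on $G$ and its complement, every move has $|\ip z{\one_G}|\ge m/4$. For
$X=\one_G$ and any feasible $\lambda$,
\[
 \sum_z\lambda_z\ip z{\one_G}^2\ge\frac m4\ip{X-x^c}{\one_G}=\frac{m^2}8 .\qedhere
\]
\end{proof}

\section{Finite horizons}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Put $B'=B+m$ and use the law $P^y$ from Appendix~\ref{app:rho} with
$y=1/(16B')$. It is $\theta$-risky for
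$\theta=\log\frac{1+y}{1-y}\in[\frac1{8B'},\frac1{7B'}]$, so $e^{\theta Z_t}$ is
a submartingale. Stop it at $T$ or when $Z_t$ first exceeds $B$. The stopped
value of $Z$ is at most $B'$, and therefore
\[
 1\le e^{1/7}\,\Prb\Bigl(\max_{t\le T}Z_t>B\ \text{ or }\ {-Z_T}<1/\theta\Bigr)+e^{-1}.
\]
The probability is at least $1/2$. Hence $\Prb(-Z_T<1/\theta)\ge1/4$, and
Lemma~\ref{lem:nolead} with $t_0=0$ and $\Delta^c=yD$ gives the lower bound.

For the upper bound, run $\Climb(T,1/(2mT^2),0,1)$ with fee $\phi=m^2/B$.
Inequality~\eqref{eq:mgf} holds with $\theta=1/B$, so
$\E\max_{t\le T}(Z_t+A_t)\le B$. By Lemma~\ref{lem:climb}, $A_t\ge-1$ for all
$t\le T$ except on an event of probability $1/(2mT)$. On that event,
$A_t\ge-2mT$. Thus $\E\max_{t\le T}Z_t\le B+2$. The second inequality of
Lemma~\ref{lem:climb} gives the regret bound.
\end{proof}

\end{document}
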